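# Directional differentiability of the follower's response in semivectorial bilevel optimal control: one bounded input versus two

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimistic semivectorial bilevel optimal control problems whose follower steers a linear time-invariant system by bounded controls. His objectives are smooth, contain no control costs, and have positive definite Hessians with respect to running and terminal outputs. For one input of relative degree $r$ we prove that the optimal output is Hadamard directionally differentiable with respect to the weights and the leader's action, provided the leader's contribution to the running output is of class $C^{r-1}$. No assumption on the switching structure is needed, so degenerate switchings, singular arcs and chattering are all allowed. The derivative is given explicitly. For purely terminal costs, differentiability holds with any number of inputs. With running costs and two inputs it can fail, even for a linear-quadratic follower with polynomial targets. Finally, we linearize the bilevel problem. For one input and a free endpoint of the leader we obtain, in two situations, a normal maximum principle which is equivalent to first-order stationarity.

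**Keywords** Bilevel Programming · Multiobjective Optimization · Optimal Control · Sensitivity Analysis · Singular Arcs · Fuller Phenomenon

## 1 Introduction and notation

The subject of this article is the optimistic semivectorial bilevel optimal control problem

$$
\begin{aligned}
&F(x(T),Oy)\to\min_{x,u,y,v}\\
&\dot x=G(t,x,u),\quad x(0)=x_0,\quad u(t)\in U,\quad x(T)\in\Omega,\\
&(y,v)\in\Psi_{we}(x,u)
\end{aligned}\tag{1}
$$

on $I=[0,T]$. Here $Oy:=(Cy(\cdot),Dy(T))$ is the follower's output, and $\Psi_{we}(x,u)$ is the set of weakly efficient solutions of

$$
\begin{aligned}
&f_i(x(T),Oy):=\int_0^T\ell_i(t,Cy(t))\,dt+g_i(x(T),Dy(T))\to\min_{y,v},\qquad i=1,\dots,k,\\
&\dot y=Ay+Bv+Mu,\quad y(0)=y_0,\quad v(t)\in[-1,1]^q.
\end{aligned}\tag{2}
$$

Outputs $\eta=(\eta_0,\eta_1)$ belong to the Hilbert space $\mathcal H:=L^2(I;\mathbb R^l)\times\mathbb R^{l'}$ and to the Banach space $\mathcal H_c:=C(I;\mathbb R^l)\times\mathbb R^{l'}$. Our standing assumptions are the following:

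- the states $x,y$ are absolutely continuous with values in $\mathbb R^n,\mathbb R^m$, and the controls are bounded and measurable,
- $A,B,C,D,M$ are constant matrices ($C=0$ or $D=0$ is allowed), while $U\subseteq\mathbb R^p$ and $\Omega\subseteq\mathbb R^n$ are arbitrary sets,
- $G$ and $F\colon\mathbb R^n\times\mathcal H\to\mathbb R$ are continuously differentiable,
- $\ell_i$ is of class $C^\infty$, $g_i$ is of class $C^2$, and their Hessians with respect to the last argument are positive definite everywhere.

The *relative degree* $r$ is the least integer $r\ge1$ with $CA^{r-1}B\neq0$. If there is none, we put $r=\infty$.

Dempe and Mehlitz [8] show that weighted-sum scalarization can create artificial local minimizers (see also [2]). They then treat a problem of type (1) with terminal costs, terminal equality constraints and unbounded follower controls. Controllability forces the follower's adjoint state to vanish there, so his problem becomes finite-dimensional. Even so, their maximum principle may degenerate. Both difficulties raise the question of what the feasible set of (1) looks like to first order.

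With bounded controls this question becomes much harder, because the follower's optimal control may be bang-bang, singular or chattering. The optimality conditions in [3, 16] rely on coercive control costs, and the one in [7], for a nonsmooth problem, relies on an observability condition. Sensitivity results without control costs impose conditions on the solution: simple switchings [11], a prescribed bang-singular-bang structure [12], or a bang-bang control whose switching function has a regular zero set [5, 6, 20]. Structural assumptions also appear in [4] for variational inequalities of the second kind. In a bilevel problem such conditions would have to hold at the unknown optimal decision of the leader.

We show that for one input these conditions can be dropped, provided the leader's contribution to the running output is of class $C^{r-1}$. For two inputs this is false. The link between differentiability of solution maps and second-order epi-differentiability is well known [6, 9]. Our main step is to compute the second epi-derivative of the $L^1$-norm on $H^r(0,T)$ at an arbitrary function of class $C^{2r-1}$.

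Section 2 contains this formula and the differentiability theorem. Section 3 presents the counterexample. In Section 4 we return to (1) and derive its linearization and a maximum principle.

We write $\mathbb S$ for the standard simplex in $\mathbb R^k$ and $a_\pm:=\max\{\pm a,0\}$. The symbol $\partial$ denotes the convex subdifferential. We use the conventions $0/0=0\cdot\infty=0$ and $a/0=\infty$ for $a>0$. A sum of nonnegative terms over any index set is the supremum of its finite subsums. The contingent cone to a set at $\hat e$ consists of all limits of $(e_\nu-\hat e)/s_\nu$ with $e_\nu$ in the set and $s_\nu\downarrow0$. Finally, we record

$$
\int_0^\infty(b\tau^i-c\tau^{2i+1})_+\,d\tau=\frac{b^2}{2(i+1)c}\qquad(b\ge0,\ c>0).\tag{3}
$$

## 2 Derivation of the linearized lower level problem

Split the follower's state as $y=w+y_v$, where

$$
\dot w=Aw+Mu,\quad w(0)=y_0,\qquad \dot y_v=Ay_v+Bv,\quad y_v(0)=0.
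$$

Put $Sv:=Oy_v$ and $\mathcal R:=\{Sv\mid v(t)\in[-1,1]^q\}$. For $\xi\in\mathcal H$ define

$$
\Lambda\xi:=B^\top p,\qquad -\dot p=A^\top p+C^\top\xi_0,\quad p(T)=D^\top\xi_1 .
$$

Integration by parts gives $\langle\xi,Sv\rangle=\int_0^Tv^\top\Lambda\xi\,dt$. Hence the support function of $\mathcal R$ is $h(\xi)=\int_0^T|\Lambda\xi|_1\,dt$, where $|\cdot|_1$ is the sum norm.

For a parameter $\theta=(x_T,\omega,z)\in\mathbb R^n\times\mathcal H_c\times\mathbb S$ consider the scalarized problem

$$
z^\top f(x_T,\eta)\to\min_\eta,\qquad\eta\in\omega+\mathcal R.\tag{4}
$$

We write $\nabla f_i:=(\nabla_{\eta_0}\ell_i(\cdot,\eta_0),\nabla_{\eta_1}g_i(x_T,\eta_1))$.

**Lemma 2.1**

1. Problem (4) has a unique solution $\eta(\theta)$, which depends continuously on $\theta$ in $\mathcal H_c$.
2. A feasible pair $(y,v)$ of (2) is weakly efficient if and only if $Oy=\eta(x(T),Ow,z)$ for some $z\in\mathbb S$.
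3. Let $v$ be admissible, $\eta=\omega+Sv$, $\xi:=-\sum_iz_i\nabla f_i(x_T,\eta)$ and $\sigma:=\Lambda\xi$. Then $\eta$ solves (4) if and only if $Sv\in\partial h(\xi)$, that is, if and only if $v^\top\sigma=|\sigma|_1$ almost everywhere.

*Proof* The set $\mathcal R$ is convex. It is compact in $\mathcal H_c$ by weak\* compactness of the controls and the Arzelà–Ascoli theorem. Since the objective is continuous and strictly convex, the first assertion follows. The second is the weighted-sum theorem for convex problems [14]. The third is the variational inequality for (4). $\square$

We call $\sigma$ the *switching function*. The next lemma identifies the space in which it varies.

**Lemma 2.2**

Let $r<\infty$ and let $b:=CA^{r-1}B$ be injective, as is automatic for $q=1$. Then $\Lambda$ maps $\mathcal H$ continuously onto

$$
W=\{\alpha\in H^r(0,T;\mathbb R^q)\mid(\alpha(T),\dots,\alpha^{(r-1)}(T))\in J\},\tag{5}
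$$

where $J:=\{((-1)^i(DA^iB)^\top\xi_1)_{0\le i<r}\mid\xi_1\in\mathbb R^{l'}\}$. If $\omega_0\in C^{r-1}$, then the switching function is of class $C^{2r-1}$.

*Proof* Differentiation gives

$$
(\Lambda\xi)^{(i)}=(-1)^i(A^iB)^\top p\quad(i<r),\qquad(\Lambda\xi)^{(r)}=(-1)^r\big((A^rB)^\top p+b^\top\xi_0\big).
$$

So $\Lambda$ maps continuously into $W$. Given $\alpha\in W$, choose $\xi_1$ to match its derivatives at $T$ and solve the equation for $p$ with the feedback

$$
\xi_0=b(b^\top b)^{-1}\big((-1)^r\alpha^{(r)}-(A^rB)^\top p\big).
$$

Then $\Lambda\xi=\alpha$. For the last assertion, $(Cy_v)^{(i)}=CA^iy_v$ for $i<r$ shows that $\eta_0\in C^{r-1}$. Hence $\xi_0\in C^{r-1}$, and therefore $\sigma^{(r)}\in C^{r-1}$. $\square$

Given $\sigma$ and $v$ with $v^\top\sigma=|\sigma|_1$, the second-order difference quotients of the $L^1$-norm are

$$
\Delta_s(\alpha):=\frac2{s^2}\int_0^T\big(|\sigma+s\alpha|_1-v^\top(\sigma+s\alpha)\big)\,dt,\qquad s>0.
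$$

They are convex, vanish at $0$, and have nonnegative integrands.

**Definition 2.1** (Mosco convergence)

Functions $\Delta_s$ on a Hilbert space **Mosco-converge** to $Q$ if the following holds along every sequence $s\downarrow0$ and for every $\alpha$:

- $\alpha_s\rightharpoonup\alpha$ implies $\liminf\Delta_s(\alpha_s)\ge Q(\alpha)$,
- there are $\alpha_s\to\alpha$ with $\limsup\Delta_s(\alpha_s)\le Q(\alpha)$.

We now describe the limit for $q=1$. Let $P$ and $N$ be the supports in $I$ of the measures $(1+v)\,dt$ and $(1-v)\,dt$. Put

$$
Z:=\{t\in I\mid\sigma(t)=0\},\qquad\Sigma:=P\cap N .
$$

We have $\sigma\ge0$ on $P$ and $\sigma\le0$ on $N$, so the closed *switching set* $\Sigma$ lies in $Z$. It contains all singular arcs and all accumulation points of switchings.

Near a point $t\notin\Sigma$, the control equals a constant $\varepsilon(t)\in\{-1,1\}$ almost everywhere. Consequently, an isolated point $t$ of $\Sigma$ lies in $(0,T)$, and $v$ jumps there from one bound to the other. At such a point, $\varepsilon(t)$ denotes the value after the jump. For $r\ge2$ let $\Sigma_3$ be the set of isolated points of $\Sigma$ with $\sigma'(t)=0$. The signs of $\sigma$ force $\sigma''=0$ on $\Sigma_3$. For $r=1$ put $\Sigma_3:=\emptyset$.

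Let $j$ be the least index $i<r$ such that $\alpha^{(i)}(T)\neq0$ for some $\alpha\in W$, and let $j:=r$ if $J=\{0\}$. For $j<r$ define the number $[\alpha]$ by $\alpha(T-\tau)=[\alpha]\tau^j+o(\tau^j)$.

**Theorem 2.1**

Let $q=1$ and $1\le r<\infty$, and let $W$ be given by (5) with any subspace $J\subseteq\mathbb R^r$. Let $\sigma\in W\cap C^{2r-1}(I)$, and let $v$ be measurable with $|v|\le1$ and $v\sigma=|\sigma|$. Then $\Delta_s$ Mosco-converges on $W$ to

$$
\begin{aligned}
Q(\alpha)={}&\sum_{t\in\Sigma}\frac{2\alpha(t)^2}{|\sigma'(t)|}
+\sum_{t\in Z\setminus\Sigma}\frac{2(\varepsilon(t)\alpha(t))_-^2}{|\sigma'(t)|}\\
&+\sum_{t\in\Sigma_3}\frac{12(\varepsilon(t)\alpha'(t))_-^2}{|\sigma'''(t)|}
+\kappa_T\,(\varepsilon(T)[\alpha])_-^2 .
\end{aligned}\tag{6}
$$

The last term is present only if $1\le j<r$ and $T\notin\Sigma$. In that case

$$
\kappa_T:=\frac2{j+1}\lim_{\tau\downarrow0}\frac{\tau^{2j+1}}{|\sigma(T-\tau)|}\in[0,\infty].
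$$

The limit defining $\kappa_T$ exists by Taylor's formula, since $2j+1\le2r-1$. Terms with an infinite coefficient act as constraints on $\alpha$. The contribution of simple zeros is the one known from [5, 6, 20]. Formula (6) shows that the only other interior zeros with a finite contribution are those of order three.

*Proof* **Step 1: the lower bound.** Let $\alpha_s\rightharpoonup\alpha$ in $W$. Then $\alpha_s\to\alpha$ in $C^{r-1}(I)$. With $\sigma_s:=\sigma+s\alpha_s$, the integrand of $\Delta_s(\alpha_s)$ is

$$
(1+v)(\sigma_s)_-+(1-v)(\sigma_s)_+ .
$$

Finitely many points have disjoint neighbourhoods. Moreover, if a point carries two terms of (6), one of them is $0$ or $\infty$. It therefore suffices to bound each single term, located at $t_0$, by the lower limit of the contribution of a small interval $V$ around $t_0$.

*The first two sums.* By symmetry we may assume $t_0\in Z\cap P$ and $\alpha(t_0)<-a<0$. Fix $L>|\sigma'(t_0)|$. For small $V$ and $s$ we have $\alpha_s\le-a$ and $|\sigma'|\le L$ on $V$.

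If $\sigma\le0$ on $V$, the contribution is at least $(2a/s)\int_V(1+v)\,dt$. This tends to $\infty$ because $t_0\in P$. Otherwise $\sigma$ takes on $V$ all values of some interval $[0,\delta]$ with $\delta>0$. Since $v=1$ where $\sigma>0$, for $sa<\delta$ the contribution is at least

$$
\frac4{s^2}\int_{V\cap\{\sigma>0\}}(sa-\sigma)_+\frac{|\sigma'|}{L}\,dt\ \ge\ \frac4{s^2L}\int_0^{\delta}(sa-\tau)_+\,d\tau=\frac{2a^2}L .
$$

Now let $a\uparrow|\alpha(t_0)|$ and $L\downarrow|\sigma'(t_0)|$.

*The third sum.* Assume $\varepsilon(t_0)=1$ and $\alpha'(t_0)<-a<0$, and fix $c>|\sigma'''(t_0)|/6$. For small $\tau$ and $s$, the integrands at $t_0+\tau$ and $t_0-\tau$ add up to at least

$$
2\big(\sigma_s(t_0-\tau)-\sigma_s(t_0+\tau)\big)_+\ \ge\ 4(sa\tau-c\tau^3)_+ .
$$

By (3) the contribution is eventually at least $2a^2/c$. Let $a\uparrow|\alpha'(t_0)|$ and $c\downarrow|\sigma'''(t_0)|/6$.

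*The terminal term.* Assume $\varepsilon(T)=1$, $[\alpha]<-a<0$ and $\kappa_T>0$. Fix $c>2/((j+1)\kappa_T)$. Near $T$ and for small $s$ we have $\alpha_s(T-\tau)\le-a\tau^j$ and $\sigma(T-\tau)\le c\tau^{2j+1}$. By (3) the contribution is eventually at least $2a^2/((j+1)c)$. Passing to the limit in $a$ and $c$ gives the claim.

**Step 2: removing the accumulation points.** Let $Q(\alpha)<\infty$. Define the closed set $E$ as the union of

- the accumulation points of $\Sigma$,
- the points of $\Sigma$ with $\sigma'=0$, if $r=1$,
- the point $T$, if $j=r$.

We claim that

$$
\alpha=\alpha'=\dots=\alpha^{(r-1)}=0\quad\text{on }E.\tag{7}
$$

Only the first kind of point needs an argument. Let $t_\nu\in\Sigma\setminus\{t\}$ tend to $t$. Since zeros of $\sigma$ accumulate at $t$, all its derivatives up to order $2r-1$ vanish there. Hence

$$
2\alpha(t_\nu)^2\le Q(\alpha)\,|\sigma'(t_\nu)|=o(|t_\nu-t|^{2r-2}).
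$$

So the Taylor polynomial of $\alpha$ of degree $r-1$ at $t$ is zero, which proves (7).

Next we use the one-dimensional case of a classical cut-off argument (cf. [1, Chapter 9]). Put $E_\delta:=\{t\in I\mid\operatorname{dist}(t,E)<\delta\}$. Choose smooth functions $\chi_\delta$ with values in $[0,1]$ such that $\chi_\delta=0$ near $E$, $\chi_\delta=1$ outside $E_\delta$, and $|\chi_\delta^{(i)}|\le c_i\delta^{-i}$.

Up to a countable set, $E_\delta\setminus E$ is a disjoint union of intervals of length at most $\delta$, each with an endpoint in $E$. By (7) and Poincaré's inequality,

$$
\|\alpha^{(i)}\|_{L^2(E_\delta\setminus E)}\le\delta^{r-i}\|\alpha^{(r)}\|_{L^2(E_\delta\setminus E)},\qquad0\le i\le r .
$$

Moreover, $\alpha^{(r)}=0$ almost everywhere on $E$, and the measure of $E_\delta\setminus E$ tends to zero. The Leibniz rule gives $\chi_\delta\alpha\to\alpha$ in $H^r$.

For small $\delta$ the function $\chi_\delta$ is constant near $T$, so $\chi_\delta\alpha\in W$. No term of (6) increases under multiplication by $\chi_\delta$. For the third sum this uses $\alpha=0$ on $\Sigma_3$. Thus $Q(\chi_\delta\alpha)\le Q(\alpha)$.

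**Step 3: making the constraints strict.** Let $Q(\alpha)<\infty$, and let $K:=\operatorname{supp}\alpha$ be disjoint from $E$. Then $K\cap\Sigma$ is finite. There is a smooth $\rho\in W$ with $v\rho=|\rho|$ almost everywhere, $\rho=0$ on $\Sigma$, and

$$
\varepsilon\rho>0\ \text{ on }K\setminus(\Sigma\cup\{T\}),\qquad\varepsilon\rho'>0\ \text{ on }K\cap\Sigma,\qquad\varepsilon(T)[\rho]>0\ \text{ if }T\in K.
$$

To construct it, use $\varepsilon(t_0)(t-t_0)$ near $t_0\in K\cap\Sigma$, a suitable polynomial from $W$ near $T$, and the constant $\varepsilon(t_0)$ near any other $t_0\in K$. Multiply by nonnegative bump functions and add finitely many of the products.

For $\delta>0$ put $\beta:=\alpha+\delta\rho$. Then $Q(\beta)\le Q(\alpha)$. We claim that

$$
\limsup_{s\downarrow0}\Delta_s(\beta)\le Q(\beta).\tag{8}
$$

Outside $K$ the integrand vanishes. Near $K$ we have $|v|=1$, and the integrand equals $2(|\sigma|+sv\beta)_-$. By compactness it suffices to find, for each $t_0\in K$, a neighbourhood whose contribution is asymptotically bounded by the terms of $Q(\beta)$ at $t_0$.

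Consider first $t_0=T$ with $1\le j<r$. If $\kappa_T=\infty$, then $\varepsilon(T)[\beta]>0$, so the integrand vanishes near $T$. If $\kappa_T<\infty$, then $T$ is an isolated zero, so the upper limit is the same for all small neighbourhoods. Take any $a>(\varepsilon(T)[\beta])_-$ and $0<c<2/((j+1)\kappa_T)$. Near $T$ we have $v\beta\ge-a\tau^j$ and $|\sigma|\ge c\tau^{2j+1}$. Now (3) gives the bound $2a^2/((j+1)c)$, as required.

Every other point falls under one of four cases.

1. If $\sigma(t_0)\neq0$, the integrand vanishes near $t_0$ for small $s$.
2. If $t_0\in Z\setminus\Sigma$ and $\sigma'(t_0)=0$, then $\varepsilon(t_0)\beta(t_0)>0$. The integrand vanishes near $t_0$.
3. If $t_0$ is a simple zero, the integrand is locally supported in $|t-t_0|=O(s)$. Substituting $t=t_0+s\tau$, we obtain the corresponding term of (6) by dominated convergence and (3).
4. Let $t_0\in\Sigma_3$, so that $\beta(t_0)=0$. If $\sigma'''(t_0)=0$, then $\varepsilon(t_0)\beta'(t_0)>0$ and the integrand vanishes near $t_0$. Otherwise it is locally supported in $|t-t_0|=O(\sqrt s)$. Substituting $t=t_0+\sqrt s\,\tau$, we obtain the limit

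$$
4\int_{\mathbb R}\Big(\tfrac16|\sigma'''(t_0)|\,|\tau|^3+\varepsilon(t_0)\beta'(t_0)|\tau|\Big)_-d\tau=\frac{12(\varepsilon(t_0)\beta'(t_0))_-^2}{|\sigma'''(t_0)|}.
$$

This proves (8). By Steps 2 and 3, every $\alpha$ with $Q(\alpha)<\infty$ is a limit in $W$ of functions $\beta$ with $\limsup\Delta_s(\beta)\le Q(\alpha)$. A diagonal choice gives the required $\alpha_s$. If $Q(\alpha)=\infty$, take $\alpha_s=\alpha$. $\square$

We can now differentiate the follower's response. Fix $\theta$, an optimal control $v$ and its switching function $\sigma$. All derivatives below are evaluated at $(x_T,\eta(\theta))$.

Let $H\colon\mathcal H\to\mathcal H$ multiply the two components by the Hessians of $\sum_iz_i\ell_i$ and $\sum_iz_ig_i$ with respect to the output. Put $H_x:=\sum_iz_i\nabla^2_{\eta_1x}g_i$. For a direction $d=(\delta x_T,\delta\omega,\delta z)$ define

$$
c(d):=-H\delta\omega-(0,H_x\delta x_T)-\sum_i\delta z_i\nabla f_i .
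$$

**Theorem 2.2** (*Differentiability of the response*)

Assume one of the following:

- (a) $q=1$, $r<\infty$ and $\omega_0\in C^{r-1}$,
- (b) $r<\infty$, $CA^{r-1}B$ is injective, $D\in\{0,C,\mathrm{Id}\}$ and $\omega_0\in C^{r-1}$,
- (c) $r=\infty$, for instance $C=0$.

Then $\Delta_s\circ\Lambda$ Mosco-converges on $\mathcal H$ to a convex function $\widetilde Q$. In cases (a) and (b) we have $\widetilde Q=Q\circ\Lambda$, where $Q$ is given by (6), summed over the inputs.

Moreover, let $s\downarrow0$ and $d_s\to d$ in $\mathbb R^n\times\mathcal H_c\times\mathbb R^k$, with the weights of $\theta+sd_s$ in $\mathbb S$. Then

$$
\frac{\eta(\theta+sd_s)-\eta(\theta)}s\ \to\ \eta'(\theta;d):=\delta\omega+H^{-1}(c-\pi)\quad\text{in }\mathcal H,\tag{9}
$$

where $c=c(d)$ and $\pi$ is the unique solution of

$$
\widetilde Q(\pi)+\langle\pi-c,H^{-1}(\pi-c)\rangle\to\min_{\pi\in\mathcal H}.\tag{10}
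$$

*Proof* **Mosco convergence in cases (a) and (b).** The space $W$ is a product of $q$ scalar spaces of the form (5). In case (b) this is seen as follows. For $D=0$ all terminal derivatives vanish. For $D=C$ exactly those of order $r-1$ are free. For $D=\mathrm{Id}$ all are free, since $[B,AB,\dots,A^{r-1}B]$ is injective: apply $C,CA,\dots$ successively to a linear relation.

Theorem 2.1 therefore applies to each input. By Lemma 2.2, $\Lambda$ has a bounded right inverse, so composition with $\Lambda$ preserves Mosco convergence.

**Mosco convergence in case (c).** Here $\Lambda\xi=B^\top e^{A^\top(T-t)}D^\top\xi_1$ depends only on $\xi_1$. Each component solves a fixed linear differential equation with constant coefficients. Unless it vanishes identically, its number of zeros in $I$ is bounded independently of $\xi$. Its $L^1$-norm is thus the maximum of the sum of the absolute values of its integrals over the intervals of a partition, taken over all partitions with a fixed number of points.

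Consequently $(s,\pi_1)\mapsto\Delta_s(\Lambda\pi)$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. The distance from a fixed point to the epigraph of this function of $\pi_1$ is a bounded definable function of $s$. Such functions have one-sided limits [10]. Hence the epigraphs converge, which in finite dimensions is Mosco convergence. Adding the variable $\pi_0$ preserves it.

**Convergence of the difference quotients.** This part follows the standard argument of [6, 9]. Let $\eta_s,\xi_s,v_s$ belong to $\theta+sd_s$, and put $\pi_s:=(\xi_s-\xi)/s$. By Lemma 2.1, $\eta_s\to\eta$ uniformly. The mean value formula gives

$$
\pi_s=c_s-H_s\frac{Sv_s-Sv}s,
$$

where $c_s\to c$, and the averaged Hessians $H_s$ are symmetric and converge to $H$ in operator norm.

Since $Sv_s\in\partial h(\xi+s\pi_s)$, the quotient $(Sv_s-Sv)/s$ is a subgradient of $\frac12\Delta_s\circ\Lambda$ at $\pi_s$. Thus $\pi_s$ minimizes

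$$
\Delta_s(\Lambda\pi)+\langle\pi-c_s,H_s^{-1}(\pi-c_s)\rangle .
$$

Comparison with $0$ shows that $\pi_s$ is bounded. By Mosco convergence, every weak cluster point solves (10), and the minimal values converge. Both summands satisfy the lower bound separately, so the quadratic summand converges too. Hence $\pi_s\to\pi$ strongly, and (9) follows. $\square$

**Remark 2.1**

In problem (1) we have $\omega_0=Cw$. The condition $\omega_0\in C^{r-1}$ is automatic for $r=1$. For $r\ge2$ it holds if $u\in C^{r-2}$. It holds for every $u$ if $CA^iM=0$ for $i\le r-2$, that is, if the leader does not act on the running output faster than the follower.

## 3 A simple problem with two inputs

Kruskal [15] and Shapiro [18] constructed convex sets whose metric projections are not directionally differentiable. We show that the output set of a linear system with two bounded inputs can have the same defect.

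We use the switching function of Fuller's problem in reversed time [21, Chapter 2]. There are a number $\gamma\approx4.13$ and a function $\varphi\in C^3[0,\infty)$ with Lipschitz third derivative such that

$$
\varphi''''=-\operatorname{sign}\varphi\ \text{ a.e.},\qquad\varphi(\gamma\tau)=-\gamma^4\varphi(\tau),
$$

and the positive zeros of $\varphi$ are exactly the integer powers of $\gamma$. Put

$$
\psi(\tau):=\tau^{-5}\int_0^\tau\varphi .
$$

Then $\psi(\gamma\tau)=-\psi(\tau)$, so $\psi$ takes both signs. Fix a constant $K>\sup_\tau(|\psi(\tau)|+|\tau\psi'(\tau)|)$.

Let $T=1$, $G=0$ and $M=0$, so that the leader only selects a weakly efficient response. The follower's system is

$$
\ddot y_1=v_1,\qquad y_2'''=v_2,\qquad Oy=\big((y_1+y_2,\,y_2),\ y_2(1)\big).
$$

The initial values are $y_1(0)=-\varphi''(1)$, $\dot y_1(0)=\varphi'''(1)$ and $y_2(0)=\dot y_2(0)=\ddot y_2(0)=0$. The two objectives are $f_i=\frac12\|\eta-d_i\|_{\mathcal H}^2$ with the polynomial targets

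$$
d_1=\Big(\big(\tfrac{t^3}6,\ \tfrac{t^3}6+60K(1-t)^2\big),\ \tfrac16\Big),\qquad d_2=d_1+c,\qquad c=((1,0),-1).
$$

Let $\eta(s)$ be the response to the weights $(1-s,s)$.

**Theorem 3.1**

For this problem the following holds.

1. The quotient $(\eta(s)-\eta(0))/s$ has a continuum of pairwise non-parallel cluster points in $\mathcal H$ as $s\downarrow0$. Even the terminal output $\eta_1(s)$ has no right derivative at $0$.
2. For a nonempty open set of linear functionals $F$ on $\mathcal H$, the restriction of $F$ to the weakly efficient outputs has infinitely many local minimizers with distinct values.

*Proof* **The reference solution.** Use the variable $\tau=1-t$. Then $\Lambda\xi=(\alpha_1,\alpha_2)$ is determined by

$$
\begin{aligned}
\alpha_1''&=\xi_{0,1},&&\alpha_1(0)=\alpha_1'(0)=0,\\
\alpha_2'''&=\xi_{0,1}+\xi_{0,2},&&\alpha_2(0)=\alpha_2'(0)=0,\quad\alpha_2''(0)=\xi_1 .
\end{aligned}
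$$

The controls $v_1=\operatorname{sign}\varphi(\tau)$ and $v_2=1$ give $y_1=-\varphi''(\tau)$ and $y_2=t^3/6$. Hence $\xi=d_1-\eta=((\varphi'',60K\tau^2),0)$, and the switching functions are

$$
\sigma_1=\varphi,\qquad\sigma_2=\tau^5(K+\psi(\tau)).
$$

Since $\sigma_2>0$ for $\tau>0$, Lemma 2.1 shows that these controls produce $\eta(0)$.

**The limits of $\Delta_s$.** Theorem 2.1 with $r=j=2$ applies to the first input. Denote the limit by $Q_1$. For the second input define

$$
\Gamma(b):=2\int_0^\infty(b\tau^2-\sigma_2(\tau))_+\,d\tau .
$$

This function is convex and satisfies $\Gamma(\gamma^6b)=\gamma^{12}\Gamma(b)$. By the choice of $K$, the function $\tau^3(K+\psi(\tau))$ is strictly increasing. Thus $\Gamma$ is differentiable, with

$$
\Gamma'\big(\tau^3(K+\psi(\tau))\big)=\tfrac23\tau^3.\tag{11}
$$

Fix $s_0>0$ and let $s$ run through $s_0\gamma^{-6\nu}$, $\nu\to\infty$. Let $\pi_s\rightharpoonup\pi$ in $\mathcal H$. The second components of $\Lambda\pi_s$ converge in $C^2$, so the corresponding integrands of $\Delta_s$ are supported in $\tau=O(s^{1/3})$. There these components equal $(\pi_1/2+o(1))\tau^2$. By monotonicity and the scaling of $\Gamma$, their contribution converges to $2s_0^{-2}\Gamma(-s_0\pi_1/2)$.

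Along this sequence, $\Delta_s\circ\Lambda$ therefore Mosco-converges to

$$
Q_1((\Lambda\pi)_1)+2s_0^{-2}\,\Gamma(-s_0\pi_1/2).
$$

**The cluster points.** The last part of the proof of Theorem 2.2 applies along this sequence, with $H=\mathrm{Id}$. It shows that the difference quotients converge to $(e_0,e_1)=c-\pi$. Since $(\Lambda\pi)_1$ depends only on $\pi_0$, problem (10) splits into two parts.

The component $e_0$ does not depend on $s_0$, and it is not zero. Indeed, $e_0=0$ would make $c_0$ a minimizer of the first summand, so that $Q_1((\Lambda c)_1)=0$. But $(\Lambda c)_1=\tau^2/2$ does not vanish at the switching points of $v_1$.

The component $\pi_1$ is the unique solution of

$$
\Gamma'(-s_0\pi_1/2)=2s_0(1+\pi_1).
$$

Given any $\tau>0$, put $\kappa:=K+\psi(\tau)$ and $s_0:=\tau^3(1+6\kappa)/3$. By (11) the solution is $\pi_1=-6\kappa/(1+6\kappa)$. Hence all the vectors

$$
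\Big(e_0,\ -\frac1{1+6K+6\psi(\tau)}\Big),\qquad\tau>0,\tag{12}
$$

are cluster points. This proves the first assertion.

**The local minimizers.** The functional

$$
F(\eta)=\frac{\langle e_0,\eta_0\rangle}{\|e_0\|^2}+(1+6K)\eta_1
$$

takes both signs on the vectors (12), and so does every nearby functional. For such $F$, the difference $F(\eta(s))-F(\eta(0))$ changes sign infinitely often as $s\downarrow0$.

Choose an interval $[s',s'']$ such that this difference is positive at both ends and negative somewhere inside. Let $s^*$ minimize it on that interval. The weights producing $\eta(s^*)$ form an interval, which must lie in $(s',s'')$. By continuity and compactness, all weakly efficient outputs near $\eta(s^*)$ come from $[s',s'']$. So $\eta(s^*)$ is a local minimizer.

Such intervals exist arbitrarily close to $0$. The resulting values tend to $F(\eta(0))$ and are strictly smaller, so infinitely many of them are distinct. $\square$

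**Remark 3.1**

Hand the input $v_1$ to the leader and fix it at $\operatorname{sign}\varphi$. The follower then has one input with $r=3$, and $\omega_0=(y_1,0)$ has a bounded second derivative. The computation of the terminal component is unchanged. Hence $C^{r-1}$ cannot in general be replaced by $W^{r-1,\infty}$ in Theorem 2.2.

## 4 Linearization of the bilevel problem and a maximum principle

Let $\mathcal X\subseteq C(I;\mathbb R^{n+m})$ be the set of pairs $(x,w)$ generated by the leader's admissible controls. By Lemma 2.1, problem (1) amounts to minimizing $F$ over

$$
\mathcal M:=\{(x,w,\eta(x(T),Ow,z))\mid(x,w)\in\mathcal X,\ z\in\mathbb S\}\subseteq C(I;\mathbb R^{n+m})\times\mathcal H .
$$

The scalarized problem has the same objective, but its variables are $(x,w,z)\in\mathcal X\times\mathbb S$. As in [8], distances between controls are disregarded. However, we use weaker norms than the $W_{1,1}$-norm chosen there.

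**Definition 4.1**

A feasible point of (1) is a **local minimizer** if the associated triple $(x,w,Oy)$ minimizes $F$ locally on $\mathcal M$.

Every global solution is a local minimizer. Fix a feasible point $(\hat x,\hat u,\hat y,\hat v)$ with triple $(\hat x,\hat w,\hat\eta)$, and let $\Theta\subseteq\mathbb S$ be the set of weights producing $\hat\eta$. Let $\sigma^i:=-\Lambda\nabla f_i$ be the switching function of the $i$-th objective at this point. Denote by $\mathcal T$ the contingent cone to $\mathcal X$ at $(\hat x,\hat w)$.

For $z\in\Theta$ and $d=(\delta x,\delta w,\delta z)$, write $\eta'_z(d)$ for the derivative (9) at $(\hat x(T),O\hat w,z)$ in the direction $(\delta x(T),O\delta w,\delta z)$. The linearized feasible set is

$$
\mathcal L(z):=\{(\delta x,\delta w,\eta_z'(d))\mid d\in\mathcal T\times\operatorname{cone}(\mathbb S-z)\}.
$$

**Theorem 4.1**

Assume (a), (b) or (c) of Theorem 2.2 for $\omega=O\hat w$.

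1. For every $z\in\Theta$, the set $\mathcal L(z)$ lies in the contingent cone to $\mathcal M$ at $(\hat x,\hat w,\hat\eta)$. In particular, at a local minimizer the derivative of $F$ is nonnegative on $\mathcal L(z)$.
2. In case (a), suppose that
$$
\sum_i\delta z_i=0\quad\text{and}\quad\sum_i\delta z_i\sigma^i=0\ \text{ on }\Sigma\qquad\Longrightarrow\qquad\delta z=0.\tag{13}
$$
Then $\Theta$ is a singleton $\{z\}$, and $\mathcal L(z)$ equals the contingent cone to $\mathcal M$. Moreover, the point is a local minimizer if and only if $(\hat x,\hat w,z)$ is a local minimizer of the scalarized problem.

*Proof* The first assertion follows directly from (9).

For the second, the switching function of every weight in $\Theta$ vanishes on $\Sigma$. So (13) gives $\Theta=\{z\}$. If points of $\mathcal M$ converge to $(\hat x,\hat w,\hat\eta)$, their weights $z_\nu$ converge to $z$, by compactness and Lemma 2.1. Together with the continuity of the response, this gives the equivalence of local minimizers, as in [8, Theorem 2.1].

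Now let such a sequence define a contingent direction with step sizes $s_\nu$. We claim that $|z_\nu-z|=O(s_\nu)$. Otherwise, apply (9) along a subsequence with the step sizes $|z_\nu-z|$. We obtain $\delta z\neq0$ with $\sum_i\delta z_i=0$ and $\eta_z'(0,0,\delta z)=0$. Then $\pi=c$ in (10), so $c$ minimizes $\widetilde Q$, and $Q(\Lambda c)=0$. By (6), the function $\Lambda c=\sum_i\delta z_i\sigma^i$ vanishes on $\Sigma$. This contradicts (13).

Thus a subsequence of $(z_\nu-z)/s_\nu$ converges, and (9) shows that the direction belongs to $\mathcal L(z)$. $\square$

Condition (13) is an analogue of the rank condition for uniqueness of weights in [13]. Suppose that $f_i=\frac12\|\eta-d_i\|^2$ with running targets analytic on $I$, and that $\Lambda d_1,\dots,\Lambda d_k$ are affinely independent. For $\delta z\ne0$ with $\sum_i\delta z_i=0$, the function $\sum_i\delta z_i\sigma^i=\sum_i\delta z_i\Lambda d_i$ is then analytic and not identically zero. So (13) holds whenever $\Sigma$ is infinite. For these problems, singular arcs and chattering rule out artificial local minimizers.

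Finally, we pass to multipliers. Assume case (a) and $\Omega=\mathbb R^n$, and fix $z\in\Theta$. Let $\mathcal V$ be the closed convex cone generated by the solutions of

$$
\delta\dot x=\nabla_xG(t,\hat x,\hat u)\,\delta x+G(t,\hat x,u)-G(t,\hat x,\hat u),\qquad\delta\dot w=A\,\delta w+M(u-\hat u)
$$

with zero initial values, where $u$ runs through the bounded controls with values in $U$.

We have $\mathcal V\subseteq\mathcal T$. Indeed, mixing $\hat u$ with finitely many such controls, in proportions of order $s$, gives relaxed trajectories with these first variations. Relaxed trajectories are uniform limits of ordinary ones [19, Section 2.7].

We call the point **stationary** for $z$ if

$$
\mathcal J(d):=\langle\nabla_xF,\delta x(T)\rangle+\langle\nabla_\eta F,\eta_z'(d)\rangle\ge0\qquad\text{for all }d\in\mathcal C:=\mathcal V\times\operatorname{cone}(\mathbb S-z).
$$

By Theorem 4.1, a local minimizer is stationary for every $z\in\Theta$.

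To state the switching condition, put

$$
Q_0(\alpha,\beta):=\sum_{t\in\Sigma,\ \sigma'(t)\neq0}\frac{2\alpha(t)\beta(t)}{|\sigma'(t)|}.
$$

Each nontrivial one-sided term of (6) has the form $\kappa_\lambda(\lambda\alpha)_-^2$ with $0\ne\lambda\in W^*$ and $\kappa_\lambda\in(0,\infty]$. Let $\Phi$ be the family of these functionals, and let $\Phi_0$ consist of those with $\kappa_\lambda<\infty$.

Each $\lambda\in\Phi_0$ is located at an isolated zero of $\sigma$. Hence there is $\beta_\lambda\in W$ with $\lambda\beta_\lambda=1$ which vanishes on $\Sigma$ and is annihilated by all other members of $\Phi$.

**Theorem 4.2** (*Maximum Principle*)

Assume case (a) and $\Omega=\mathbb R^n$, and let $z\in\Theta$. Suppose that one of the following holds:

- (i) $Q(\beta)=Q(-\beta)$ for all $\beta\in W$,
- (ii) $U=\mathbb R^p$, the range of $M$ contains that of $B$, and the $g_i$ do not depend on $x(T)$.

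Then the point is stationary for $z$ if and only if there are $\nu\in W^*$ and absolutely continuous functions $\phi_x,\phi_y$ satisfying the following conditions, where $\zeta:=\Lambda^*\nu$, $a:=\nabla_\eta F-H\zeta$ and $\alpha:=\Lambda a$.

1. *Adjoint condition*
$$
-\dot\phi_x=\nabla_xG(t,\hat x,\hat u)^\top\phi_x,\qquad-\dot\phi_y=A^\top\phi_y-C^\top a_0 .
$$
2. *Weierstrass condition:* for almost every $t$, the value $\hat u(t)$ maximizes
$$
\mathbf u\mapsto\phi_x(t)^\top G(t,\hat x(t),\mathbf u)+\phi_y(t)^\top M\mathbf u\quad\text{over }U.
$$
3. *Transversality condition*
$$
-\phi_x(T)=\nabla_xF-H_x^\top\zeta_1,\qquad-\phi_y(T)=D^\top a_1 .
$$
4. *Weight condition:* $z$ minimizes $z'\mapsto\sum_iz_i'\langle\nu,\sigma^i\rangle$ over $\mathbb S$.
5. *Switching condition:* $Q(-\alpha)<\infty$, $\lambda\alpha\le0$ for all $\lambda\in\Phi$, and
$$
\langle\nu,\beta\rangle\le Q_0(\alpha,\beta)+\sum_{\lambda\in\Phi_0}\kappa_\lambda(\lambda\alpha)_-(\lambda\beta)_-\qquad\text{whenever }Q(\beta)<\infty.\tag{14}
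$$

*Proof* **Step 1.** We show that condition 5 is equivalent to

$$
\langle\mu,\alpha\rangle\ge\langle\nu,\beta\rangle\qquad\text{whenever }\mu\in\partial(\tfrac12Q)(\beta).\tag{15}
$$

Assume condition 5. Divide the subgradient inequality

$$
-s\langle\mu,\alpha\rangle\le\tfrac12Q(\beta-s\alpha)-\tfrac12Q(\beta)
$$

by $s$ and let $s\downarrow0$. By monotone convergence, $\langle\mu,\alpha\rangle$ is at least the right-hand side of (14). This gives (15).

Conversely, assume (15). Let $\beta_s$ minimize $Q(\beta)+\|\beta+\alpha\|_W^2/s$. Then $\|\beta_s\|\le2\|\alpha\|$, and $\mu_s:=-(\beta_s+\alpha,\cdot)_W/s$ is a subgradient of $\frac12Q$ at $\beta_s$. Using $\langle\mu_s,\beta_s\rangle\ge\frac12Q(\beta_s)$ and (15), we find

$$
\tfrac12Q(\beta_s)+\tfrac1s\|\beta_s+\alpha\|^2\le-\langle\mu_s,\alpha\rangle\le2\|\nu\|\|\alpha\| .
$$

So $\beta_s\to-\alpha$, and lower semicontinuity gives $Q(-\alpha)<\infty$. In particular, $\lambda\alpha\le0$ whenever $\kappa_\lambda=\infty$. For $\lambda\in\Phi_0$, insert the pairs $(\beta,\mu)=(\beta_\lambda,0)$ and $(-\beta_\lambda,-\kappa_\lambda\lambda)$ into (15). They give $\kappa_\lambda\lambda\alpha\le\langle\nu,\beta_\lambda\rangle\le0$.

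If $Q(\beta)<\infty$ and $\beta$ vanishes near $E$, only finitely many terms of $Q(\beta)$ are nonzero. Then

$$
\mu=Q_0(\beta,\cdot)-\sum_{\lambda\in\Phi_0}\kappa_\lambda(\lambda\beta)_-\lambda
$$

is a subgradient of $\frac12Q$ at $\beta$, and (15) gives (14). For general $\beta$, apply this to the functions $\chi_\delta\beta$ from the proof of Theorem 2.1. We have $(\lambda(\chi_\delta\beta))_-\le(\lambda\beta)_-$, and $Q_0(\alpha,\chi_\delta\beta)\to Q_0(\alpha,\beta)$ by dominated convergence. So (14) holds for $\beta$.

**Step 2: sufficiency.** Let $\pi$ solve (10). Since $\Lambda$ is surjective,

$$
H^{-1}(c-\pi)=\Lambda^*\mu\quad\text{with}\quad\mu\in\partial(\tfrac12Q)(\beta),\quad\beta=\Lambda\pi .
$$

Every pair $(\beta,\mu)$ in the graph of $\partial(\frac12Q)$ arises in this way from some $c$. For any $\nu\in W^*$ we compute

$$
\langle\nabla_\eta F,H^{-1}(c-\pi)\rangle-\langle\nu,\Lambda c\rangle=\langle\mu,\alpha\rangle-\langle\nu,\beta\rangle.\tag{16}
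$$

Define the linear functionals

$$
L_0(d):=\langle\nabla_xF,\delta x(T)\rangle+\langle\nabla_\eta F,O\delta w\rangle,\qquad L_\nu(d):=L_0(d)+\langle\nu,\Lambda c(d)\rangle .
$$

Then (9) and (16) give

$$
\mathcal J(d)=L_\nu(d)+\langle\mu,\alpha\rangle-\langle\nu,\beta\rangle.\tag{17}
$$

Written out,

$$
L_\nu(d)=\langle\nabla_xF-H_x^\top\zeta_1,\delta x(T)\rangle+\langle a,O\delta w\rangle+\sum_i\delta z_i\langle\nu,\sigma^i\rangle .
$$

Define $\phi_x,\phi_y$ by conditions 1 and 3. On a generator of $\mathcal V$, the first two summands equal

$$
-\int_0^T\Big(\phi_x^\top\big(G(t,\hat x,u)-G(t,\hat x,\hat u)\big)+\phi_y^\top M(u-\hat u)\Big)dt .
$$

Thus $L_\nu\ge0$ on $\mathcal C$ if and only if conditions 2 and 4 hold. By (15) and (17), conditions 1–5 imply stationarity.

**Step 3: necessity under (i).** Testing (i) with $\beta_\lambda$ shows that $\Phi_0=\emptyset$. So the domain of $Q$ is a subspace, on which $Q(\beta)=Q_0(\beta,\beta)$.

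Let $a$ solve (10) for $c=\nabla_\eta F$. Then $a=\nabla_\eta F-H\Lambda^*\nu$ for some $\nu\in\partial(\frac12Q)(\alpha)$, where $\alpha=\Lambda a$. Both sides of (15) now equal $Q_0(\alpha,\beta)$. By (17) we get $L_\nu=\mathcal J\ge0$ on $\mathcal C$, and all conditions hold.

**Step 4: necessity under (ii).** We adapt Mignot's density argument [17]. Adding an element of $\ker\Lambda$ to $c$ adds the same element to $\pi$. Hence

$$
\mathcal J(d)=L_0(d)+\Upsilon(\Lambda c(d))
$$

with a Lipschitz function $\Upsilon$ on $W$ satisfying $\Upsilon(0)=0$.

Choose $M_0$ with $MM_0=B$. The controls $\hat u+sM_0b$ with $b\in L^\infty(I)$ and $s\to0$ generate a linear subspace $\mathcal D\subseteq\mathcal C$. On it we have $\Lambda c(d)=-\Lambda H\Lambda^*b$. These elements are dense in $W$, because $L^\infty(I)$ is dense in $W^*$ and $\Lambda H\Lambda^*\colon W^*\to W$ is an isomorphism.

Stationarity in the directions $\pm d$ bounds $|L_0(d)|$ by a constant times $\|\Lambda c(d)\|$ on $\mathcal D$. So there is $\nu\in W^*$ with $L_\nu=0$ on $\mathcal D$. Stationarity and density then give $\Upsilon\ge\nu$ on $W$. By (16), this is (15).

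Finally, for $d\in\mathcal C$ choose $d_i\in\mathcal D$ with $\Lambda c(d+d_i)\to0$. Then $0\le\mathcal J(d+d_i)\to L_\nu(d)$. So $L_\nu\ge0$ on $\mathcal C$, and all conditions hold. $\square$

The multiplier $\nu$ acts as an impulsive control of the follower's system. At each simple switching time $t$ it has a Dirac mass of size $2\alpha(t)/|\sigma'(t)|$, while $\alpha$ vanishes on singular arcs and at chattering points. The cost multiplier equals one. Since the conditions are equivalent to stationarity, they cannot degenerate in the way discussed in [8].

Some restrictions remain. Theorem 2.2 concerns the output rather than the control, and in case (c) it does not give $\widetilde Q$ explicitly. Terminal constraints of the leader are covered by Theorem 4.1, but not by Theorem 4.2. State or terminal constraints of the follower, including the terminal equality constraints of [8], are not treated.
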